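\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ws}{w^{\star}}
\newcommand{\gh}{\widehat g}

\begin{document}
\title{Multi-Agent Stochastic Sub-Gradient Learning without Pocket Variables: A Sharp Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ying and Sayed showed that the diffusion sub-gradient strategy with a constant step-size $\mu$ reaches an $O(\mu)$ error level at an exponential rate. Their guarantee applies to pocket or smoothed iterates, each evaluated on the local risk of its own agent. We prove that the running iterate of every agent reaches an $O(\mu)$ level in the aggregate risk, at a rate that is at least as fast, over any strongly-connected directed network. The constant is polynomial in the dimension. The losses are i.i.d.\ and convex, and their sub-gradients may be unbounded, provided they have a moment of some order larger than two. Earlier last-iterate bounds for such losses either lose a logarithmic factor or need almost surely bounded sub-gradients. The moment exponent is sharp: with second moments alone, the steady-state error in dimension $M\ge7$ can be of order $\mu(\log(1/\mu))^{1-4/(M-2)}$.
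\end{abstract}

\section{Introduction and Review of \cite{YS}}
Consider $N$ agents that cooperate to minimize
\begin{equation}
J(w)=\sum_{k=1}^N q_kJ_k(w),\qquad J_k(w)=\Ex Q_k(w;x_k),\qquad w\in\real^M,
\end{equation}
where the positive weights $q_k$ add up to one and the convex losses $Q_k$ need not be differentiable. Let $\ws$ be the minimizer, and let $w_{k,i}$ be the iterate of agent $k$ at time $i$ under the diffusion strategy. The main theorem of Ying and Sayed \cite{YS} has the form
\begin{equation}\label{eq:YS}
\sum_{k=1}^Nq_k\big(\Ex J_k(w^{\rm best}_{k,i})-J_k(\ws)\big)\le O(\alpha_o^i)+O(\mu),\qquad \alpha_o=1-O(\mu).
\end{equation}
The pocket variable $w^{\rm best}_{k,i}$ is the past iterate with the smallest mean local risk. An agent cannot identify this iterate, so \cite{YS} also proves the bound for an exponentially smoothed iterate with forgetting factor at least $\alpha_o$. Neither statement covers $w_{k,i}$ itself. Moreover, the left side of (\ref{eq:YS}) evaluates different risks at different points, and it can be negative. We study the excess risk $\Ex J(w_{k,i})-J(\ws)$ directly.

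\subsection{Data Model and Assumptions}
We use three assumptions, with constants $\eta,G,c>0$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[1.] The data $x_i=(x_{1,i},\ldots,x_{N,i})$ are i.i.d.\ over time, with arbitrary dependence across agents. The vector $\gh_k(w;x)$ is a measurable choice of sub-gradient of $Q_k(\cdot;x)$ at $w$. The risks are finite and the aggregate risk $J$ is $\eta$-strongly convex.
\item[2.] For all $k$ and $w$,
\begin{equation}
\Ex\|\gh_k(w;x_k)\|^2\le G^2+c^2\|w-\ws\|^2 .
\end{equation}
\item[3.] On the ball $\|w-\ws\|\le G/c$ we have $\|\gh_k(w;x)\|\le L_k(x)$, where
\begin{equation}
\Ex L_k(x_k)^{2+\delta}\le G^{2+\delta}.
\end{equation}
\end{enumerate}
Assumption 1 describes the streaming model in the examples of \cite{YS}, without strong convexity of the individual risks. Assumption 2 follows from the affine-Lipschitz and gradient-noise conditions of \cite{YS}. It forces $\eta\le c$.

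Assumption 3 holds, after enlarging $G$ and $c$, as soon as $\gh_k(w;x_k)$ has a finite moment of order $2+\delta$ at each fixed $w$. To see this, take a simplex that contains the ball of radius two around $\ws$. On this ball, $Q_k(\cdot;x)-Q_k(\ws;x)$ is bounded below by its tangent at $\ws$, and above by the largest value of $\|\gh_k(v;x)\|\|v-\ws\|$ over the vertices $v$. The resulting bound on the oscillation also bounds all sub-gradients on the unit ball, so a large $G=c$ will do.

\subsection{Interpretation of Earlier Results}
Three lines of work bear on the running iterate.
\begin{enumerate}
\item Dimension-free bounds for the last iterate of a sub-gradient method lose a logarithm \cite{SZ}, and this loss is unavoidable \cite{HLPR,ZG,dF}. Over networks, Wu et al.\ \cite{WYDW,WYD} obtain $O(\log T/T)$ at every agent for strongly convex risks and decaying step-sizes. The analysis in \cite{WYD} allows the growth in Assumption 2, for symmetric weights. The logarithm is removed in \cite{WYDW} by a schedule that requires the stopping time in advance.
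\item Koren and Segal \cite{KS} asked what happens in a fixed dimension. For constant step-sizes, Beretta et al.\ removed the logarithm for exact sub-gradients \cite{B1}, and for additive i.i.d.\ noise on the line \cite{B2}. They also showed that a general unbiased oracle with bounded noise causes an unbounded loss already in the plane \cite{B3}. Some structure beyond unbiasedness, such as that in Assumption 1, is therefore needed.
\item The closest result is due to Cesari and Colomboni \cite{CC}. For one agent and i.i.d.\ convex losses that are \emph{all} $G$-Lipschitz, they bound the error after $n$ steps by a constant times
\begin{equation}\label{eq:CC}
\frac{\|w_0-\ws\|^2}{\mu n}+\frac{M^2}{\log(eM)}\,\mu G^2 .
\end{equation}
Their hypothesis excludes unbounded sub-gradients, which are the central concern of \cite{YS}. For LASSO with Gaussian data it fails on every ball.
\end{enumerate}

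\subsection{This Work}
We determine the moment exponent at which the pocket variables can be dropped. Theorem \ref{th:main} gives the $O(\mu)$ level for every $\delta>0$, and Theorem \ref{th:lower} shows that it fails for $\delta=0$. To our knowledge, both statements are new even for one agent. For uniformly Lipschitz losses, the dimension factor in (\ref{eq:CC}) is smaller than ours by a power of $\log M$, and we do not claim that ours is optimal.

The proofs build on several known ideas. The split into centroid and disagreement is standard \cite{NO,YS}. Earlier iterates serve as comparison points as in \cite{SZ}. The use of a statement about partial sums that holds in all directions at once appears in \cite{CC}, and is related to the absorption of the origin by the convex hull of a random walk \cite{TY}. Our last step is a Rankin-type count \cite{Rankin}. The lower bound selects sub-gradients according to the state, as in \cite{HLPR}, and tracks time in an extra coordinate, as in \cite{dF}. The additional ingredients are a cancellation lemma for skewed, unbounded noise (Lemma \ref{lem:cancel}) and a packing argument that replaces a union bound over time scales (Lemma \ref{lem:level}).

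\emph{Notation}: We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{L^a}=(\Ex\|v\|^a)^{1/a}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{Problem Formulation}
\subsection{Network Model}
Agent $k$ assigns the weight $a_{\ell k}\ge0$ to agent $\ell$. As in \cite{YS}, the matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, and $p$ is its Perron vector, normalized to have sum one. No symmetry is assumed. Put $P=A\tran$. The mixing time $\tau$ is the smallest positive integer with $\max_k\sum_\ell|(P^\tau)_{k\ell}-p_\ell|\le1/2$. It satisfies \cite[Sec.~4.5]{LP}
\begin{equation}\label{eq:mix}
\sum_\ell|(P^s)_{k\ell}-p_\ell|\le4\cdot2^{-s/\tau}\qquad\text{for all }k\text{ and }s\ge0.
\end{equation}

\subsection{Diffusion Strategy}
The algorithm is the adapt-then-combine strategy of \cite{YS}, unchanged:
\begin{equation}\label{eq:atc}
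\psi_{k,i}=w_{k,i-1}-\mu_k\,\gh_k(w_{k,i-1};x_{k,i}),\qquad
w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i},\qquad \mu_k=\frac{q_k}{p_k}\mu .
\end{equation}
The initial points are deterministic, and $D=\max_k\|w_{k,0}-\ws\|$. Replacing $Q_k$ by $(q_k/p_k)Q_k$ and $q_k$ by $p_k$ changes neither the iterates nor the products $q_kJ_k$. We make this replacement once and for all, so that $q=p$ and $\mu_k=\mu$. The constants $G$ and $c$ refer to the rescaled losses, which multiplies them by at most $\max_kq_k/p_k$.

\section{Network Performance}
Define
\begin{equation}
\Lambda=\delta^{-5}M^2\log^3(eM),\qquad \alpha=1-\mu\eta .
\end{equation}

\begin{theorem}[{\sc Running iterates}]\label{th:main}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let Assumptions 1--3 hold, and let
\begin{equation}\label{eq:step}
\mu\tau c\le\min\big\{\varepsilon_0\,\eta/c,\ (N\tau)^{-1/\delta}\big\}.
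\end{equation}
Then, for every agent $k$ and every $i\ge1/(\mu\eta)$,
\begin{equation}\label{eq:main}
\Ex J(w_{k,i})-J(\ws)\le C\Big(\Lambda+\frac c\eta\Big)\big(\eta D^2\alpha^i+\mu\tau G^2\big).
\end{equation}
The same bound holds for $\sum_kq_k(\Ex J_k(w_{k,i})-J_k(\ws))$, and hence for the left side of (\ref{eq:YS}).
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

\begin{theorem}[{\sc Second moments do not suffice}]\label{th:lower}
For every $M\ge7$ there is $c_M>0$ such that the following holds for all sufficiently small $\mu$. Some single-agent problem, which may depend on $\mu$, satisfies Assumptions 1--3 with $\delta=0$, $\eta=1$ and $G=c=6$, and its iterates started at $\ws$ obey
\begin{equation}
\limsup_{i\to\infty}\ \Ex J(w_i)-J(\ws)\ge c_M\,\mu\,\big(\log(1/\mu)\big)^{1-4/(M-2)} .
\end{equation}
The problem also satisfies the assumptions of \cite{YS}, with constants that do not depend on $\mu$.
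\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

The upper bound has two further consequences. The first removes the restriction on the forgetting factor in \cite{YS}. The second extends (\ref{eq:CC}), for unconstrained problems, to random Lipschitz constants.

\begin{corollary}[{\sc Arbitrary smoothing}]\label{cor:smooth}
Under the conditions of Theorem \ref{th:main}, take any $\theta\in[0,1)$ and let $\bar w_{k,i}=\sum_{j=0}^i\theta^{i-j}w_{k,j}/\sum_{j=0}^i\theta^{i-j}$. Then
\[
\limsup_{i\to\infty}\ \Ex J(\bar w_{k,i})-J(\ws)\le C(\Lambda+c/\eta)\mu\tau G^2 .
\]
\end{corollary}

\begin{corollary}[{\sc One agent, convex risk}]\label{cor:single}
Let $N=1$. Suppose the losses are i.i.d., convex and $L(x)$-Lipschitz with $\Ex L^{2+\delta}\le G^{2+\delta}$, and let $\ws$ minimize $J$. Then, without strong convexity, for all $\mu>0$ and $n\ge4$,
\[
\Ex J(w_n)-J(\ws)\le C\Lambda\Big(\frac{D^2}{\mu n}+\mu G^2\Big).
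\]
\end{corollary}
\begin{IEEEproof}Both corollaries are proved in Appendix \ref{app:cor}.\end{IEEEproof}

\subsection{Interpretation of Results}
\begin{enumerate}
\item[(1)] \emph{Rate.} If the original risks are $\eta_k$-strongly convex, we may take $\mu\eta=\sum_kp_k\mu_k\eta_k$. The rate in \cite{YS} satisfies $\alpha_o\ge1-\min_k\mu_k\eta_k$. Thus $\alpha\le\alpha_o$, with an average over the agents in place of the worst agent.
\item[(2)] \emph{Topology.} The error level in \cite{YS} contains an unspecified disagreement constant. In (\ref{eq:main}) its role is played by the mixing time, and Example 3 shows that a linear dependence on $\tau$ is necessary.
\item[(3)] \emph{Cost.} Compared with (\ref{eq:YS}), we pay the factor $\Lambda+c/\eta$ and slightly more than two moments. By Theorem \ref{th:lower}, no constant that depends only on the dimension and the parameters of \cite{YS} can replace the extra moment.
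\end{enumerate}

\section{Examples}
\noindent{\bf Example 1 (Multi-agent LASSO).} For $Q_k=\frac12(\gamma_k-h_k\tran w)^2+\rho\|w\|_1$ we have
\[
\|\gh_k\|\le\|h_k\||\gamma_k|+\|h_k\|^2\|w\|+\rho\sqrt M .
\]
Theorem \ref{th:main} applies if $\|h_k\|^2$ and $\|h_k\||\gamma_k|$ have moments of order $2+\delta$ and $\sum_kq_k\Ex h_kh_k\tran$ is positive definite. This includes the Gaussian model of \cite{YS}, and it allows singular covariances at individual agents.

\smallskip
\noindent{\bf Example 2 (Multi-agent SVM).} Let $Q_k=\frac\rho2\|w\|^2+\max\{0,1-\gamma_kh_k\tran w\}$, with $\gamma_k=\pm1$ and $q=p$. The assumptions hold with $\eta=\rho$, $c=2\rho$ and $G=2\rho\|\ws\|+2\max_k\|h_k\|_{L^{2+\delta}}$.

\smallskip
\noindent{\bf Example 3 (Slow mixing).} Take two scalar agents with exact sub-gradients, $J_{1,2}(w)=\frac12w^2+|w|\mp2w$, and $a_{11}=a_{22}=(1+\lambda)/2$, where $\lambda\in[1/2,1)$. Then $\ws=0$ and $\tau$ is of order $1/(1-\lambda)$. The pair $(z,-z)$ with $z=\lambda\mu/(1-\lambda+\lambda\mu)$ is a fixed point of (\ref{eq:atc}). At this point both agents have excess risk at least $z$, which is of order $\mu\tau$ when $\mu\tau\le1$. The left side of (\ref{eq:YS}) equals $z^2/2-z<0$.

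\section{Conclusion}
In every fixed dimension, the running iterates of the diffusion sub-gradient strategy approach the optimal aggregate risk to within $O(\mu)$ at an exponential rate, as long as the sub-gradients have more than two moments. With exactly two moments this can fail, which justifies the pocket and smoothing variables of \cite{YS} in that case. The optimal dependence on $M$ and $\delta$ remains open, as does the case $\delta=0$ with $M\le6$.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}
We reduce the theorem to the following statement, which is proved in Appendix \ref{app:prop}. Its index $t$ counts the steps that \emph{remain}, so $y_0$ is the last iterate.

\begin{proposition}\label{prop}
Let $n\ge4$ be a power of two, and let $\cF_n\subset\cdots\subset\cF_0$ be $\sigma$-fields. For $1\le t\le n$, let the pairs $(\phi_t,L_t)$ be identically distributed, $\cF_{t-1}$-measurable and independent of $\cF_t$. Assume that $\phi_t:\real^M\to\real$ is convex and $L_t$-Lipschitz, that $\phi_t(0)=0$, that $\Ex L_t^{2+\delta}\le1$, and that $F=\Ex\phi_t\ge0$. Let $y_t$ be $\cF_t$-measurable, and let $g_t=y_t-y_{t-1}$ satisfy
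\begin{equation}\label{eq:eps}
\|g_t\|\le L_t,\qquad \phi_t(u)\ge\phi_t(y_t)+g_t\tran(u-y_t)-\epsilon_t\quad\text{for all }u .
\end{equation}
Suppose $\|y_n\|^2\le n\beta$ and $\epsilon_t+L_t^2\le\beta+\chi_t$. Here $\beta\ge1$ is $\cF_n$-measurable, and $(\chi_t)_{t\ge1}$ is a nonnegative stationary sequence with $\Ex\chi_t^{1+\delta/2}\le1$. Then $\Ex F(y_0)\le C\Lambda\,\Ex\beta$.
\end{proposition}

\subsection{Centroid and disagreement}
Write $\gh_{k,i}=\gh_k(w_{k,i-1};x_{k,i})$, $\bar g_i=\sum_kp_k\gh_{k,i}$ and $w_{{\rm c},i}=\sum_kp_kw_{k,i}$. Then $w_{{\rm c},i}=w_{{\rm c},i-1}-\mu\bar g_i$. For $j\le i$ and any vector $v$,
\begin{equation}\label{eq:dis}
w_{k,i}-w_{{\rm c},i}=\sum_\ell\big((P^{i-j})_{k\ell}-p_\ell\big)(w_{\ell,j}-v)-\mu\sum_{s=1}^{i-j}\sum_\ell\big((P^s)_{k\ell}-p_\ell\big)\gh_{\ell,i+1-s}.
\end{equation}
Let $Q(u;x_i)=\sum_kp_kQ_k(u;x_{k,i})$. The sub-gradient inequalities at $w_{k,i-1}$ and at $w_{{\rm c},i-1}$ give, for all $u$,
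\begin{align}
Q(u;x_i)&\ge Q(w_{{\rm c},i-1};x_i)+\bar g_i\tran(u-w_{{\rm c},i-1})-e_i,\label{eq:cen}\\
e_i&=\sum_kp_k\big(\|\gh_{k,i}\|+\|\gh_k(w_{{\rm c},i-1};x_{k,i})\|\big)\|w_{k,i-1}-w_{{\rm c},i-1}\|.\nonumber
\end{align}
Define
\[
X_i=\|w_{{\rm c},i}-\ws\|_{L^2},\quad Y_i=\max_k\|w_{k,i}-w_{{\rm c},i}\|_{L^2},\quad \Gamma_i=G+c(X_i+Y_i),\quad U_i^2=\alpha^iD^2+\frac{\mu\tau G^2}{\eta}.
\]
We claim that, for an absolute constant $K$,
\begin{equation}\label{eq:stab}
X_i+Y_i\le KU_i,\qquad \mu\tau\Gamma_i^2\le4\eta U_i^2,\qquad Y_i\le4\cdot2^{-i/\tau}D+C\sqrt{\mu\tau\eta}\,U_i .
\end{equation}
The first bound implies the second if $K^2\varepsilon_0\le1$. Suppose that (\ref{eq:stab}) holds at all times before $i$. Since $\mu\tau\eta\le\varepsilon_0$, we have $\alpha\ge2^{-1/\tau}$ and $U_{i-s}\le2^{s/(2\tau)}U_i$. The third bound at time $i$ then follows from (\ref{eq:mix}) and (\ref{eq:dis}), with $j=0$ and $v=\ws$.

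Next let $j<i$, and use (\ref{eq:cen}) at time $j+1$ with $u=(w_{{\rm c},j}+\ws)/2$. Strong convexity gives $J(w_{{\rm c},j})-J(u)\ge\frac38\eta\|w_{{\rm c},j}-\ws\|^2$, and $\Ex e_{j+1}\le2\Gamma_jY_j$. Therefore
\begin{align*}
X_{j+1}^2&\le(1-\tfrac32\mu\eta)X_j^2+8\mu\Gamma_jY_j+\mu^2\Gamma_j^2\\
&\le(1-\tfrac32\mu\eta)X_j^2+5\mu^2\tau\Gamma_j^2+4Y_j^2/\tau\\
&\le(1-\tfrac32\mu\eta)X_j^2+C\mu\eta U_j^2+C4^{-j/\tau}D^2/\tau .
\end{align*}
Iterating gives $X_i\le CU_i$. The constants obtained for $X_i$ and $Y_i$ do not depend on $K$. Choosing $K$ first and $\varepsilon_0$ second completes the induction. For $j\ge1/(2\mu\eta)$ we have $4^{-j/\tau}\le\alpha^j\tau/j$, so that
\begin{equation}\label{eq:Y}
Y_j^2\le C\mu\tau\eta U_j^2 .
\end{equation}

Now fix $i\ge1/(\mu\eta)$. By convexity, each of the two quantities in the theorem exceeds $\Ex J(w_{{\rm c},i})-J(\ws)$ by at most $\Gamma_iY_i\le C\eta U_i^2$. It remains to bound the excess risk of the centroid.

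\subsection{Localization}
Let $n$ be the power of two in $(1/(4\mu\eta),1/(2\mu\eta)]$. Put $j_0=i-n$, $U=U_{j_0}$ and $r=G/c$. Then $U_i\le U\le CU_i$, and (\ref{eq:Y}) holds at $j_0$. Define
\[
Q'_k(w;x)=\inf_v\{Q_k(v;x)+L_k(x)\|w-v\|\}.
\]
This function is convex and $L_k(x)$-Lipschitz. On the ball of radius $r$ around $\ws$ it equals $Q_k$ and has $\gh_k$ as a sub-gradient. Outside the ball we use its sub-gradient of least norm. The corresponding aggregate risk $J'$ equals $J$ on the ball, so $\ws$ minimizes $J'$.

Run (\ref{eq:atc}) with these losses from the state at time $j_0$, on the same data, and mark the resulting quantities with a prime. Extend the i.i.d.\ data to all integer times, and put
\begin{gather*}
L_{k,j}=L_k(x_{k,j}),\qquad \bar L_j^2=\sum_kp_kL_{k,j}^2,\qquad V_{k,j}=\sum_{s\ge1}\sum_\ell|(P^s)_{k\ell}-p_\ell|\,L_{\ell,j+1-s},\\
d_k=\|w_{k,j_0}-w_{{\rm c},j_0}\|,\qquad \bar d^{\,2}=\sum_kp_kd_k^2 .
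\end{gather*}
Then $\|\bar L_j\|_{L^{2+\delta}}\le G$ and $\|V_{k,j}\|_{L^{2+\delta}}\le C\tau G$. From (\ref{eq:dis}) with $v=w_{{\rm c},j_0}$,
\begin{equation}\label{eq:dis2}
\|w'_{k,j}-w'_{{\rm c},j}\|\le(P^{j-j_0}d)_k+\mu V_{k,j}.
\end{equation}
The matrix $P$ does not increase the $p$-weighted Euclidean norm. Hence
\begin{equation}\label{eq:slack}
e'_j+\mu\bar L_j^2\le\frac{\bar d^{\,2}}{\mu\tau}+\chi'_j,\qquad \chi'_j=2\mu\tau\bar L_j^2+2\mu\sum_kp_kL_{k,j}V_{k,j-1}.
\end{equation}
The sequence $\chi'_j$ is stationary, and $\|\chi'_j\|_{L^{1+\delta/2}}\le E$, where $E=C\mu\tau G^2\ge\mu G^2$. Apply Proposition \ref{prop} with
\[
y_t=\frac{w'_{{\rm c},i-t}-\ws}{\sqrt{\mu E}},\qquad \phi_t(y)=\frac{Q'(\ws+\sqrt{\mu E}\,y;x_{i+1-t})-Q'(\ws;x_{i+1-t})}{E},
\]
and with $L_t=\sqrt{\mu/E}\,\bar L_{i+1-t}$, $\chi_t=\chi'_{i+1-t}/E$ and $\beta=1+\|y_n\|^2/n+\bar d^{\,2}/(\mu\tau E)$. By (\ref{eq:stab}) and (\ref{eq:Y}), $\Ex\beta\le C\eta U^2/E$. Thus
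\begin{equation}\label{eq:loc}
\Ex J'(w'_{{\rm c},i})-J(\ws)\le C\Lambda\eta U^2 .
\end{equation}

\subsection{Leaving the ball}
Let $\mathcal X$ be the event that some $w'_{k,j}$ with $j_0\le j\le i$ lies outside the ball. By (\ref{eq:dis2}), it requires one of $\max_j\|w'_{{\rm c},j}-\ws\|$, $\max_kd_k$ and $\max_{k,j}\mu V_{k,j}$ to exceed $r/3$. Each of these three events has probability at most $CU^2/r^2$:
\begin{enumerate}
\item By (\ref{eq:cen}) with $u=\ws$, the conditional mean increment of $\|w'_{{\rm c},j}-\ws\|^2$ is at most that of $\sum_{j'\le j}(2\mu e'_{j'}+\mu^2\bar L_{j'}^2)$. Stop at the first exceedance and use (\ref{eq:slack}). The probability is at most $9r^{-2}(X_{j_0}^2+Cn\mu\eta U^2)$.
\item The second probability is at most $9NY_{j_0}^2/r^2$. Now use (\ref{eq:Y}) and $N\mu\tau\eta\le1$, which follows from (\ref{eq:step}).
\item The third is at most $CNn(\mu\tau c)^{2+\delta}\le C\mu\tau c^2/\eta\le CU^2/r^2$, again by (\ref{eq:step}).
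\end{enumerate}
Outside $\mathcal X$ the two runs coincide and $J(w_{{\rm c},i})=J'(w'_{{\rm c},i})$. On $\mathcal X$ we use $J(w)-J(\ws)\le G\|w-\ws\|+c\|w-\ws\|^2$. This event contributes at most $GX_i\Pb(\mathcal X)^{1/2}+cX_i^2\le CcU^2$. Adding (\ref{eq:loc}) proves the theorem.

\section{Proof of Proposition \ref{prop}}\label{app:prop}
There are no agents in Appendices \ref{app:prop}--\ref{app:lower}, and we reuse letters such as $k$, $a$ and $x$. The idea is that a large value of $F(y_0)$ requires many successive rises of the risk. Each rise yields a direction that is almost obtuse to all earlier ones, and $\real^M$ has room for only $O(M)$ such directions.

\subsection{Preliminaries}
Let $\Omega$ be the event
\[
\|y_n\|^2\le n,\qquad \sum_{t=1}^k(\epsilon_t+L_t^2)\le k\quad\text{for all }k\le n .
\]
On $\Omega$, expanding $\|y_{t-1}-u\|^2$ and using (\ref{eq:eps}) gives, for all $u$ and all $j\le n$,
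\begin{equation}\label{eq:win}
\sum_{t=1}^j[\phi_t(y_t)-\phi_t(u)]\le\tfrac12\|y_j-u\|^2-\tfrac12\|y_0-u\|^2+j .
\end{equation}
For a parameter $s\ge s_0=C_4\log(eM/\delta)$, put
\begin{gather*}
\Theta=C_1Ms,\qquad m=\lceil C_2Ms^2\rceil,\qquad \Delta=C_3Ms^3,\qquad \vartheta=\frac1{2+\delta},\qquad \rho=\lceil8/\delta\rceil,\\
a_j=1+(2\rho+2)j,\qquad a_*=a_{4M+1},\qquad H_s=(a_*+1)\Delta\le CM^2s^3/\delta .
\end{gather*}
The large absolute constants $C_1,\ldots,C_4$ are chosen in this order. The last one makes each polynomial in $M$, $s$ and $1/\delta$ that occurs below smaller than $e^{s/4}$. The main task is to prove
\begin{equation}\label{eq:tail}
\Pb\big(\Omega,\ H_s\le F(y_0)\le e^s\big)\le e^{-s/2}.
\end{equation}

Sub-differentiation commutes with expectation \cite{RW}, and $0\in\partial F(0)$. So there are i.i.d.\ vectors $\zeta_t\in\partial\phi_t(0)$, each a function of the $t$-th sample, with $\Ex\zeta_t=0$. Let
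\[
S_j=\sum_{t=1}^j\zeta_t,\qquad B_t(u)=\phi_t(u)-\zeta_t\tran u .
\]
The function $B_t$ is nonnegative and $2L_t$-Lipschitz, and its mean is $F$.

The function $F$ is 1-Lipschitz. Let $F'(x)$ be its sub-gradient of least norm, and let $\Phi_\sigma$ be its gradient flow. We use the following facts \cite[Ch.~3]{Brezis}. The flow is nonexpansive. Along it, $\|F'\|$ is nonincreasing and equals the speed, and $F$ decreases at the rate $\|F'\|^2$. Finally,
\begin{equation}\label{eq:brezis}
\|F'(\Phi_\sigma y)\|\le\|F'(x)\|+\|y-x\|/\sigma\qquad\text{for all }x,y\text{ and }\sigma>0 .
\end{equation}
A \emph{scale} is a number $k\in\{4,8,\ldots,n\}$. Define
\begin{gather*}
z_k=\Phi_ky_k,\qquad h_k=F(z_k),\qquad v_k=\sqrt k\,\|F'(\Phi_{k/2}y_k)\|,\qquad R_k=\max_{0\le t\le k}\frac{\|y_t-\Phi_{k-t}y_k\|}{\sqrt k},\\
\bar y_k=\frac4k\sum_{k/4<j\le k/2}y_j,\qquad \bar S_k=\frac4k\sum_{k/4<j\le k/2}S_j .
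\end{gather*}
Thus $z_k$ is an $\cF_k$-measurable forecast of $y_0$, with $\|y_0-z_k\|\le R_k\sqrt k$ and $\|F'(z_k)\|\le v_k/\sqrt k$. The next three lemmas are proved in Appendices \ref{app:level} and \ref{app:cancel}.

\begin{lemma}\label{lem:track}
For $R\ge4$, each of the events $\Omega\cap\{R_k>R\}$ and $\Omega\cap\{\max_{j\le k}\|S_j\|>2R\sqrt k\}$ has probability at most $e^{-R^2/256}$, conditionally on $\cF_k$.
\end{lemma}

\begin{lemma}\label{lem:level}
On $\Omega\cap\{F(y_0)\le e^s\}$, outside an event of probability $e^{-s}$, every scale satisfies $v_k^2\le4\Theta$, and every scale $k<n$ satisfies $|h_k-h_{2k}|\le\Theta$.
\end{lemma}

\begin{lemma}\label{lem:cancel}
There is an absolute constant $\gamma>0$ with the following property. Let $\mathcal B=\{2^i:i_0<i\le i_0+7l\}$ be a band of scales, with integers $i_0\ge2$ and $l\ge m$. Let $b=(\max\mathcal B)^\vartheta$. If $l\ge i_0$, one may take $b=1$ instead. With probability at least $1-Ce^{-s}$, after any deletion of at most $\gamma l$ scales from $\mathcal B$, some convex combination of the remaining $\bar S_k$ has norm at most $e^{2s}b$.
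\end{lemma}

We also use the following inequality of Bercu and Touati \cite{BT}. For square-integrable martingale differences $\xi_t$ with conditional variances $\sigma_t^2$,
\begin{equation}\label{eq:BT}
\Pb\Big(\text{at some time, }\sum\xi_t\ge x\text{ and }\sum(\xi_t^2+\sigma_t^2)\le V\Big)\le e^{-x^2/(2V)} .
\end{equation}
It follows from $e^{u-u^2/2}\le1+u+u^2/2$ and the maximal inequality for nonnegative supermartingales.

\subsection{Comparison points}
For $1\le a\le a_*$, let $\kappa_a$ be the largest scale with $h_k\ge a\Delta$, if there is one. Note that $\{\kappa_a=k\}\in\cF_k$. Let $n_j(u)$ be the unit vector along $u-z_{\kappa_{a_j}}$. For $j=1,\ldots,4M+1$, let $u_j$ be the first point in a fixed enumeration of $\mathbb Q^M$ such that
\begin{equation}\label{eq:spec}
F(u_j)<(a_j-\tfrac32)\Delta,\qquad n_j(u_j)\tran n_{j'}(u_{j'})<\frac1{2M}\quad\text{for all }j'<j .
\end{equation}
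The construction stops if $\kappa_{a_j}$ or such a point does not exist. The point $u_j$ is known when $\kappa_{a_j}$ steps remain.

This construction can never be completed. Indeed, suppose that $r$ unit vectors have inner products $c_{ij}\le\varepsilon=1/(2M)$ for $i\ne j$. Then $c_{ij}^2\le\varepsilon-(1-\varepsilon)c_{ij}$ for $i\ne j$, and $\sum_{i\ne j}c_{ij}\ge-r$. The Gram matrix has trace $r$ and rank at most $M$, so
\[
r^2/M\le\sum_{i,j}c_{ij}^2\le2r+\varepsilon r^2 .
\]
Hence $r\le4M$. We prove (\ref{eq:tail}) by showing that, on the event in (\ref{eq:tail}) and outside a set of probability $e^{-s/2}$, the construction would be completed.

\subsection{Good scales}
Call a scale $k$ \emph{good} if it has the following three properties.
\begin{enumerate}
\item[(G1)] $R_k\le16\sqrt s$ and $\max_{j\le k}\|S_j\|\le32\sqrt{sk}$.
\item[(G2)] Over every subinterval of $\{1,\ldots,k\}$, the sum of
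\[
[\phi_t(y_t)-\phi_t(z_k)-F(y_t)+h_k]\,\mathbb I\{\|y_t-z_k\|^2\le4\Theta k\}
\]
has absolute value at most $2\Theta k$.
\item[(G3)] For every comparison point $u$ that is known when $k$ steps remain,
\[
\max_{j\le k}\Big|\sum_{t=1}^j[B_t(u)-B_t(z_k)]-j(F(u)-h_k)\Big|\le e^s\min\Big\{2kH,\ 3\sqrt{kHk^\vartheta w}+4k^\vartheta w\Big\},
\]
where $H=F(u)+h_k$ and $w=\|u-z_k\|$.
\end{enumerate}
Given $\cF_k$, the probability that $\Omega$ holds and $k$ is not good is at most $CMe^{-s}$. For (G1) this is Lemma \ref{lem:track}. For (G2), use (\ref{eq:BT}) for both signs, with $x=\Theta k$ and $V=32\Theta k^2$.

For (G3), the variables $X_t=B_t(u)-B_t(z_k)$ are conditionally i.i.d., with $\Ex|X_t|\le H$ and $|X_t|\le2L_tw$. The expected maximum is therefore at most $2kH$. Alternatively, split $X_t$ according to whether $L_t\le k^\vartheta$. The first part has second moment at most $2k^\vartheta wH$, and the second has first absolute moment at most $2wk^{\vartheta-1}$. Doob's inequality for the first part gives the other bound on the expected maximum. Markov's inequality and a union bound over the comparison points then apply.

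We attach two bands to each $\kappa_a$, whenever they meet the size conditions of Lemma \ref{lem:cancel}:
\begin{itemize}
\item the \emph{short band} has $l=m$, largest scale $\kappa_a$, and $b=\kappa_a^\vartheta$;
\item the \emph{long band} has $i_0=l=\lfloor\frac1{16}\log_2\kappa_a\rfloor$ and $b=1$.
\end{itemize}
Discard the exceptional event of Lemma \ref{lem:level}. For each $a\le a_*$, also discard the following outcomes:
\begin{itemize}
\item some scale in $[2^{-7m}\kappa_a,\kappa_a]$ is not good;
\item more than $\gamma l$ scales of the long band are not good;
\item the conclusion of Lemma \ref{lem:cancel} fails for one of the two bands.
\end{itemize}
Condition on the past at $\kappa_a$, and use Markov's inequality for the second item. The discarded part of $\Omega$ has probability at most $Ca_*Mme^{-s}\le e^{-s/2}$. Fix a remaining outcome in the event of (\ref{eq:tail}).

Let $k$ be good. We may assume $\Theta\ge256s$. Then (G1) and $v_k^2\le4\Theta$ give, for $t\le k/2$,
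\[
\|y_t-z_k\|\le2\sqrt{\Theta k},\qquad F(y_t)\ge h_k-4\Theta .
\]
In particular, the indicators in (G2) equal one for these $t$. By (G2) and (\ref{eq:win}) with $u=z_k$, we get $\sum_{t=1}^{k/2}(F(y_t)-h_k)\le5\Theta k$. With the lower bound on $F(y_t)$ and convexity, this yields
\begin{equation}\label{eq:avg}
F(\bar y_k)\le h_k+24\Theta .
\end{equation}
The same facts give $\sum_{t=1}^j[\phi_t(y_t)-\phi_t(z_k)]\ge-4\Theta k$ for $j\le k/2$. The right side of (\ref{eq:win}) equals $\frac12\|y_j-y_0\|^2-(y_j-y_0)\tran(u-y_0)+j$, and $|S_j\tran(y_0-z_k)|\le2\Theta k$. Consequently, for all $u$ and all $j\le k/2$,
\begin{equation}\label{eq:key}
(y_j-y_0-S_j)\tran(u-y_0)\le C\Theta k+\sum_{t=1}^j[B_t(u)-B_t(z_k)] .
\end{equation}

\subsection{Separation of the levels}
By (\ref{eq:brezis}) with $x=0$, we have $h_n\le\|y_n\|^2/n\le1$. Also $\|y_0-z_4\|\le8$ on $\Omega$, so $h_4\ge a_*\Delta$. Hence all $\kappa_a$ exist, and Lemma \ref{lem:level} gives $a\Delta\le h_{\kappa_a}\le a\Delta+\Theta$.

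Apply (\ref{eq:brezis}) with $x=\Phi_{k/2}y_k$, $y=y_{k/2}$ and $\sigma=k/4$. It gives $v_{k/2}\le(v_k+4R_k)/\sqrt2$. The sum of $v_k$ over the scales in $[2^{-7m}\kappa_a,\kappa_a]$ is therefore at most $C(\sqrt\Theta+m\sqrt s)$. For consecutive good scales, $\|z_k-z_{k/2}\|\le32\sqrt{sk}$, and convexity gives $|h_k-h_{k/2}|\le C\sqrt s\,(v_k+v_{k/2})$. For large $C_3$ we conclude that
\begin{equation}\label{eq:sep}
|h_k-a\Delta|\le\frac\Delta{10}\quad\text{for }k\in[2^{-7m}\kappa_a,\kappa_a],\qquad\text{and hence}\qquad\kappa_{a+1}<2^{-7m}\kappa_a\quad(a<a_*).
\end{equation}
In particular, the short band is available for each $a<a_*$.

If $F(u)\le(a-\frac12)\Delta$, the sub-gradient inequality at $z_{\kappa_a}$ gives $\Delta/2\le2\sqrt{\Theta/\kappa_a}\,\|u-z_{\kappa_a}\|$. Since $\|y_0-z_{\kappa_a}\|\le\sqrt{\Theta\kappa_a}$ and $\Delta\ge8\Theta$,
\begin{equation}\label{eq:far}
F(u)\le(a-\tfrac12)\Delta\quad\Longrightarrow\quad\|u-y_0\|\ge\sqrt{\Theta\kappa_a}.
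\end{equation}
Use this with $a=a_j-1$, together with (\ref{eq:sep}). Whenever $F(u)<(a_j-\frac32)\Delta$, we obtain
\begin{equation}\label{eq:dir}
\Big\|n_j(u)-\frac{u-y_0}{\|u-y_0\|}\Big\|\le2^{1-m}.
\end{equation}

\subsection{Extending the construction}
Suppose that $u_1,\ldots,u_{j-1}$ exist, where $1\le j\le4M+1$, and put $a=a_{j-1}$. We will find a band, with its parameter $b$, that has two properties:
\begin{enumerate}
\item[(i)] For each good $k$ in the band and each $u\in\{u_1,\ldots,u_{j-1}\}$,
\[
(\bar y_k-y_0-\bar S_k)\tran(u-y_0)\le Ce^{3s}b\,\|u-y_0\| .
\]
\item[(ii)] Each convex combination $\bar u$ of the $\bar y_k$ at good scales in the band satisfies $F(\bar u)<(a_j-\frac32)\Delta$ and $\|\bar u-y_0\|\ge2^mb$.
\end{enumerate}
The earlier points satisfy $F(u)<(a-\frac32)\Delta$, so $\|u-y_0\|\ge\sqrt{\Theta\kappa_a}$ by (\ref{eq:far}). For the good scales used below, it follows that $w\le2\|u-y_0\|$ in (G3). These scales also have $H\le2H_s\le e^s$.

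\emph{Case 1: $\kappa_{a'+2}\ge\kappa_{a'}^{2\vartheta}$ for some $a'\in\{a,a+2,\ldots,a+2\rho-2\}$.} Take the short band of $\kappa_{a'}$. On it $F(u)-h_k\le-\Delta$, by (\ref{eq:sep}). The second bound in (G3) is at most $k+Ce^{3s}bw$. Averaging (\ref{eq:key}) over its indices in $(k/4,k/2]$ bounds the left side of (i) by
\[
C\Theta k-\Delta k/4+k+Ce^{3s}bw .
\]
This proves (i), because $C_3$ is large. By (\ref{eq:avg}) and (\ref{eq:sep}), $F(\bar u)<(a'+\frac12)\Delta$. So (\ref{eq:far}) gives
\[
\|\bar u-y_0\|\ge\sqrt{\kappa_{a'+1}}\ge2^m\sqrt{\kappa_{a'+2}}\ge2^mb,
\]
which proves (ii).

\emph{Case 2: there is no such $a'$.} Since $(2\vartheta)^\rho\le1/16$, we have $\kappa_{a+2\rho}\le\kappa_a^{1/16}$. Take the long band of $\kappa_a$. It is available because $l\ge\log_2\kappa_{a+2\rho}\ge m$, and its scales lie in $(\kappa_{a+2\rho},\sqrt{\kappa_a}\,]$. By the first bound in (G3), the right side of (\ref{eq:key}) is at most
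\[
Ce^{2s}k\le Ce^{2s}\sqrt{\kappa_a}\le Ce^{2s}\|u-y_0\| .
\]
This proves (i). All scales of the band have $h_k<(a+2\rho)\Delta=(a_j-2)\Delta$. Now (\ref{eq:avg}) gives $F(\bar u)<(a_j-\frac32)\Delta$, and (\ref{eq:far}) gives $\|\bar u-y_0\|\ge\sqrt{\kappa_{a_j-1}}\ge2^m$. This proves (ii).

In either case, Lemma \ref{lem:cancel} provides convex weights on the good scales for which the combination of the $\bar S_k$ has norm at most $e^{2s}b$. Let $\bar u$ be the same combination of the $\bar y_k$. By (i) and (ii), every earlier comparison point $u$ satisfies
\[
(\bar u-y_0)\tran(u-y_0)\le Ce^{3s}2^{-m}\|\bar u-y_0\|\,\|u-y_0\| .
\]
In view of (\ref{eq:dir}) and the size of $m$, the point $\bar u$ satisfies the strict inequalities (\ref{eq:spec}). So do nearby rational points, and hence $u_j$ exists. The construction would thus be completed, which is impossible. This proves (\ref{eq:tail}).

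\subsection{From the tail bound to the mean}
Apply (\ref{eq:tail}) with $s,s+1,\ldots$, and use $H_{s+1}\le e^s$. This gives $\Pb(\Omega,F(y_0)\ge H_s)\le Ce^{-s/2}$ for all $s\ge s_0$. Integrating,
\begin{equation}\label{eq:tail2}
\Ex\big[(F(y_0)-H_s)_+\,\mathbb I_\Omega\big]\le Ce^{-s/4}.
\end{equation}
Round $\beta$ up to an integer. Conditioning on its value does not change the law of the losses. For $x\ge1$, the points $y_t/\sqrt x$ and the losses $\phi_t(\sqrt x\,\cdot)/x$ satisfy (\ref{eq:eps}) with $L_t/\sqrt x$ and $\epsilon_t/x$. Their event $\Omega$ contains $\{\beta+\chi^*\le x\}$, where $\chi^*=\sup_k\frac1k\sum_{t=1}^k\chi_t$.

On the event $2^j\le1+\chi^*/\beta<2^{j+1}$, use (\ref{eq:tail2}) with $x=2^{j+1}\beta$ and $s=s_0+4j$. Summing over $j\ge0$ gives
\[
\Ex F(y_0)\le C\,\Ex\beta+\frac{CM^2}\delta\,\Ex\Big[(\beta+\chi^*)\big(s_0+\log(1+\chi^*/\beta)\big)^3\Big].
\]
The dominated ergodic theorem \cite[Ch.~1]{Krengel} states that $\|\chi^*\|_{L^a}\le\frac a{a-1}\|\chi_1\|_{L^a}$ for $a>1$. Hence $\Ex(\chi^*)^{1+\delta/2}\le C/\delta$. Finally use $\beta\ge1$, $s_0\le C\delta^{-1}\log(eM)$, and $\log^3x\le C\delta^{-3}x^{\delta/2}$ for $x\ge1$. The result is $\Ex F(y_0)\le C\Lambda\,\Ex\beta$.

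\section{Proofs of Lemmas \ref{lem:track} and \ref{lem:level}}\label{app:level}
\subsection{Proof of Lemma \ref{lem:track}}
Let $x_t=\Phi_{k-t}y_k$ and $d_t=y_t-x_t$, so that $d_k=0$. The vector $x_t-x_{t-1}$ is an average of sub-gradients of $F$ taken within distance one of $x_t$. Its norm is therefore at most one, and
\[
F(y_t)\ge F(x_t)+(x_t-x_{t-1})\tran d_t-2 .
\]
Together with (\ref{eq:eps}), this gives
\[
\|d_{t-1}\|^2\le\|d_t\|^2-2\xi_t+2\epsilon_t+2L_t^2+6,\qquad \xi_t=\phi_t(y_t)-\phi_t(x_t)-F(y_t)+F(x_t).
\]
The $\xi_t$ are martingale differences as $t$ decreases, and $|\xi_t|\le(L_t+1)\|d_t\|$. Stop when $\|d_t\|$ first exceeds $R\sqrt k$. If this happens on $\Omega$, then at that time
\[
-\sum\xi_t\ge(R^2-8)k/2\ge R^2k/4,\qquad \sum(\xi_t^2+\sigma_t^2)\le8R^2k^2 .
\]
Now (\ref{eq:BT}) proves the first claim. The same argument for the linear losses $\zeta_t\tran u$, whose risk is zero, controls $\max_{t\le k}\|S_k-S_t\|$. This proves the second claim.

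\subsection{Proof of Lemma \ref{lem:level}}
For $R\ge1$, define
\[
\cP_k(z,R)=\big\{x:\ \|x-z\|\le R\sqrt k,\ \ \|F'(x)\|\le R/\sqrt k\big\}.
\]
By convexity, two values of $F$ on this set differ by at most $2R^2$. Call the set \emph{active} if two such values differ by at least one.

\emph{Step 1: the set $\cP_k(z,R)$ is active for at most $(F(z)+1)(CR)^{2M+3}$ scales.} For each active scale, choose $x_k,x'_k$ in the set with $F(x_k)\ge F(x'_k)+1$. Locate $F(x_k)\in[0,F(z)+R^2]$ in a partition into intervals of length $1/4$. Locate $(x_k-z)/\sqrt k$ in a partition of the ball of radius $R$ into cells of diameter at most $1/(4R)$. This sorts the active scales into at most $5(F(z)+1)R^2(17R^2)^M$ classes.

Suppose that one class contains scales $K,k,k'$ with $K/k\ge64R^4$ and $k/k'\ge64R^4$. Put $g=F'(x_k)$. Then
\[
g\tran(x_k-z)\ge F(x_k)-F(x'_{k'})+g\tran(x'_{k'}-z)\ge\tfrac34-\tfrac18>\tfrac12 .
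\]
Since $K$ and $k$ share a cell, $g\tran(x_K-z)\ge\sqrt{K/k}\,(\frac12-\frac14)\ge2R^2$. On the other hand, convexity gives
\[
g\tran(x_K-z)\le F(x_K)-F(x_k)+g\tran(x_k-z)\le\tfrac14+R^2 .
\]
This is a contradiction. So each class has at most $CR$ members, and the claim follows.

\emph{Step 2: active scales have accurate forecasts.} Let $R_0=C\sqrt{Ms}$ with $C$ large, and fix $R\in\{R_0,2R_0,4R_0,\ldots\}$. Flag the scale $k$ if $\cP_k(z_k,R^3)$ is active. This is an $\cF_k$-measurable decision. If $k$ is flagged and $R_k\le R$, then $\cP_k(y_0,2R^3)$ is active. When $F(y_0)\le e^s$, Step 1 allows at most $\mathcal N=2e^s(CR^3)^{2M+3}$ such scales.

Therefore, if some flagged scale has $R_k>R$, then so does one of the first $\mathcal N+1$ flagged scales. Apply Lemma \ref{lem:track} at each of these stopping scales. On $\Omega\cap\{F(y_0)\le e^s\}$, the probability is at most $(\mathcal N+1)e^{-R^2/256}$. The sum over the values of $R$ is at most $e^{-s}$, and we discard this event.

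\emph{Step 3: conclusion.} Put
\[
\nu_k=\|F'(\Phi_{k/4}y_k)\|,\qquad \widetilde R_k=\max\Big\{1,\ \max_{K\ge k}R_K(k/K)^{1/4}\Big\}.
\]
By (\ref{eq:brezis}), $\nu_n\le4/\sqrt n$ and $\nu_{k/2}\le\nu_k+8R_k/\sqrt k$. Summing a geometric series gives $\sqrt k\,\nu_k\le C\widetilde R_k$. Also $\widetilde R_{2k}\le2^{1/4}\widetilde R_k$. It follows that $\Phi_{k/4}y_k$, $z_k$ and (when $k<n$) $z_{2k}$ all lie in $\cP_k(y_0,C\widetilde R_k)$.

If $\widetilde R_k\le R_0$, the values of $F$ at these points differ by at most $CR_0^2\le\Theta$. Otherwise, $\widetilde R_k=R_K(k/K)^{1/4}>R_0$ for some $K\ge k$. Then $R_K>R_0$ and $\widetilde R_k\sqrt{K/k}\le R_K^2$. Choose $R$ from Step 2 with $R<R_K\le2R$. Since $R_0$ is large,
\[
\cP_k(y_0,C\widetilde R_k)\subset\cP_K(y_0,CR_K^2)\subset\cP_K(z_K,R^3).
\]
The last set is not active, by Step 2, so the values differ by less than one.

In both cases $|h_k-h_{2k}|\le\Theta$ and $F(\Phi_{k/4}y_k)-F(z_k)\le\Theta$. Between the flow times $k/4$ and $k/2$, the value of $F$ drops by at least $v_k^2/4$. Hence $v_k^2\le4\Theta$.

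\section{Proof of Lemma \ref{lem:cancel}}\label{app:cancel}
We work in the linear span of the support of $\zeta_1$. On this space, $\omega_k(\lambda)=\Ex|\lambda\tran S_k|$ is a norm for each $k$. It is nondecreasing and subadditive in $k$. Symmetrization and Khintchine's inequality give $\omega_{rk}\ge\sqrt{r/8}\;\omega_k$ for every integer $r\ge1$. By convexity and Jensen's inequality,
\begin{equation}\label{eq:contr}
\Ex\Big|\sum_{t=1}^kc_t\lambda\tran\zeta_t\Big|\le\omega_k(\lambda)\qquad\text{whenever }0\le c_t\le1 .
\end{equation}
Put $k_1=2^{i_0+l}$ and $k_2=2^{i_0+7l}$.

\emph{Step 1: if $\|\lambda\|=1$ and $\omega_{k_1}(\lambda)>b$, then $\omega_{k_2}(\lambda)\le2^{4l}\omega_{k_1}(\lambda)$.} If $b=1$ and $l\ge i_0$, this follows from $\omega_{k_2}\le\sqrt{k_2}$.

If $b=k_2^\vartheta$, let $T_k$ be the sum of the first $k$ variables $\lambda\tran\zeta_t\,\mathbb I\{L_t\le b\}$, after centering. Then $\Ex|\lambda\tran S_k-T_k|\le2b$ for $k\le k_2$. With $\sigma^2=\Ex T_{k_1}^2$, we have $\Ex T_{k_1}^4\le3\sigma^4+4b^2\sigma^2$. By H\"older's inequality, either $\sigma\le b$ or $\sigma\le3\Ex|T_{k_1}|$. So $\sigma\le9\omega_{k_1}$, and
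\[
\omega_{k_2}\le2^{3l}\sigma+2b\le2^{4l}\omega_{k_1}.
\]

\emph{Step 2: for such $\lambda$, many scales allow a negative fluctuation.} Divide the $6l$ doublings between $k_1$ and $k_2$ into runs of 20. By Step 1, at most $4l/15$ runs increase $\omega$ by a factor above $2^{15}$. With $r=2^{20}$, at least $l/40$ scales $k\in\mathcal B$ therefore satisfy $\omega_{rk}\le r\omega_k/32$.

Let $\nu=\lceil6s\rceil$ and $W_k=\bar S_k-S_{\lfloor k/2^\nu\rfloor}$. This vector combines the $\zeta_t$ with $k/2^\nu<t\le k/2$. Its coefficients lie in $[0,1]$ and equal one for $k/8<t\le k/4$. So $Z=\lambda\tran W_k$ has mean zero, and $z=\Ex|Z|\ge\omega_{k/8}\ge\omega_k/8$.

Take one of the scales just found. Let $Z_1,\ldots,Z_r$ be independent copies of $Z$, and let $\pi=\Pb(Z<-z/8)$. We have $\Ex[Z\,\mathbb I\{Z\ge-z/8\}]\ge3z/8$. Using (\ref{eq:contr}),
\[
\tfrac38rz(1-\pi)^{r-1}\le\Ex\Big[\sum_iZ_i\;\mathbb I\{\min_iZ_i\ge-z/8\}\Big]\le\tfrac12\Ex\Big|\sum_iZ_i\Big|\le\tfrac12\omega_{rk}\le\tfrac18rz .
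\]
Hence $\Pb(\lambda\tran W_k\le-\omega_k(\lambda)/64)\ge\pi\ge2^{-21}$. Define $\gamma$ by $4\gamma=2^{-21}/40$.

\emph{Step 3: uniformity in $\lambda$.} Choose an Auerbach basis $(e_{k,a})_a$ for the norm $\omega_k$. This means that $\omega_k(e_{k,a})=1$, and that the largest absolute coordinate $|\lambda|_k$ of any $\lambda$ in this basis is at most $\omega_k(\lambda)$. With $|x|_k^*=\sum_a|e_{k,a}\tran x|$, we have $|\lambda\tran x|\le|\lambda|_k|x|_k^*$. Consider the events
\[
E_k(\lambda)=\{\lambda\tran W_k\le-|\lambda|_k/64\},\qquad k\in\mathcal B .
\]
For the directions of Step 1, the expected number of them that occur is at least $4\gamma l$.

Each event is determined by the signs of at most $2M$ linear forms in $\lambda$. By Sauer's lemma, at most $(14Ml+1)^M$ patterns of events arise as $\lambda$ varies. The vectors $W_{2^i}$ are independent within each residue class of $i$ modulo $\nu$. For $l'$ independent observations and a family of events with at most $\Pi$ patterns, symmetrization and the bounded-differences inequality \cite{BLM} bound all deviations of the counts by $C\sqrt{l'(\log(2\Pi)+s)}$, with probability at least $1-e^{-2s}$.

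Sum over the $\nu$ classes. With probability at least $1-Ce^{-s}$, every count differs from its mean by at most
\[
C\sqrt{sl\,(M\log(15Ml)+s)}\le\gamma l,
\]
where we used $l\ge C_2Ms^2$ and $s\ge\log(eM)$. Then at least $3\gamma l$ events occur for every direction of Step 1.

\emph{Step 4: conclusion.} Call $k$ \emph{regular} if $|\bar S_k|_k^*\le e^{2s}$ and $|\bar S_k-W_k|_k^*\le1/64$. These two variables have means at most $M$ and $CM2^{-\nu/2}\le CMe^{-2s}$, respectively. By two applications of Markov's inequality, at most $\gamma l$ scales are irregular, with probability at least $1-Ce^{-s}$.

Delete any $\gamma l$ or fewer scales, and take a unit vector $\lambda$. If $\omega_{k_1}(\lambda)\le b$, one of the $l$ scales $k\le k_1$ is regular and remains, and it satisfies $\lambda\tran\bar S_k\le e^{2s}b$. Otherwise, $E_k(\lambda)$ occurs at some remaining regular scale, and there $\lambda\tran\bar S_k\le0$. By the separation theorem, the convex hull of the remaining $\bar S_k$ meets the ball of radius $e^{2s}b$.

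\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
One coordinate will act as a periodic clock. A rare, large sub-gradient throws the other coordinates onto a slope that is matched to the time left in the period.

\subsection{The problem}
Put $b=\mu^{-2/3}$, $\rho=\mu b$ and $T=\lceil1/\mu\rceil$. Let $\mathcal K$ be the set of powers of two in $[\mu^{-2/3},\mu^{-5/6}]$. By a volume argument, there are unit vectors $e_k\in\real^{M-1}$, $k\in\mathcal K$, with $e_k\tran e_{k'}\le1-\varepsilon$ for $k\ne k'$, where
\[
\varepsilon=c'_M|\mathcal K|^{-2/(M-2)}\le1/4 .
\]
Write $w=(z,y)\in\real\times\real^{M-1}$. Let $x\in\{0,1\}$ have mean $\pi=b^{-2}$, and define
\begin{align*}
Q(w;x)&=\tfrac12\|w\|^2+\max\{az,-z\}+H(y)+W(y)+bx\|y\|,\\
W(y)&=\max_{k\in\mathcal K}\frac{\varepsilon b}{4k}\big(e_k\tran y-(1-\varepsilon)\rho\big)_+ .
\end{align*}
Here $H$ is the convex Huber function with $H(0)=0$ and $\nabla H(y)=\min\{(1-\mu)/\mu,\ \rho/\|y\|\}\,y$. The number $a\in(0,1]$ solves $(1-\mu)^{T-1}(\mu+a)=a$.

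For $\max\{az,-z\}$, choose the sub-gradient $-1$ at zero. Starting from $z_0=0$, the clock jumps to $\mu$ and then decreases strictly until $z_T=0$. Thus $z_i$ determines $i$ modulo $T$. For $W$, choose zero where $W=0$, and the gradient of a maximizing piece elsewhere. For $\|y\|$ at $y=0$, choose $-e_k$ if $z=z_{T-1-t}$ with $k\in\mathcal K$ and $k/2\le t<k$, and choose zero otherwise.

All terms of $Q$ are convex and nonnegative, so $\ws=0$, $J(\ws)=0$ and $\eta=1$. Moreover, $\|\gh(w;x)-w\|\le3+bx$ and $\Ex(bx)^2=1$. This verifies the assumptions with $\delta=0$ and $G=c=6$. The gradient noise has variance at most one, and every sub-gradient of $J$ at $w$ is within distance four of $w$. So the conditions of \cite{YS} hold as well.

\subsection{The error at the end of a period}
The quadratic and Huber terms together map $y$ to $y'=(1-\mu-\mu\rho/\|y\|)_+\,y$. If the $k$-th piece of $W$ is positive at $y$, then $e_k\tran y'\ge\rho/2$. The further step along $-e_k$ has length at most $\mu\le\rho$, so it cannot increase the norm. Therefore
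\[
\|y_i\|\le(\|y_{i-1}\|-\mu\rho)_++\rho x_i .
\]
If $y_i\ne0$, then for some $t\ge1$ the last $t$ samples contain more than $\mu(t-1)$ ones. Hence, for some $l\ge1$, the last $\lfloor2l/\mu\rfloor$ samples contain at least $l$ ones. Since $\pi/\mu=\mu^{1/3}$,
\[
\Pb(y_i\ne0)\le\sum_{l\ge1}(2e\pi/\mu)^l\le\tfrac12\qquad\text{for all }i .
\]

Let $i$ be a positive multiple of $T$. For $k\in\mathcal K$ and $k/2\le t<k$, consider the event
\[
y_{i-t-1}=0,\qquad x_{i-t}=1,\qquad x_{i-t+1}=\cdots=x_i=0 .
\]
These events are disjoint, and each has probability at least $\pi/4$. On such an event $y_{i-t}=\rho e_k$. The other pieces of $W$ vanish on the segment from $0$ to $\rho e_k$, so the iterate moves along this segment. Each step has length at most $2\mu\rho+\varepsilon\rho/(4k)$.

For small $\mu$ we have $\mu k\le\mu^{1/6}\le\varepsilon/8$, so the total movement is at most $\varepsilon\rho/2$. Hence $J(w_i)\ge W(y_i)\ge\varepsilon^2\mu b^2/(8k)$. Summing over the events,
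\[
\Ex J(w_i)\ge\sum_{k\in\mathcal K}\frac k2\cdot\frac\pi4\cdot\frac{\varepsilon^2\mu b^2}{8k}=\frac{\mu\varepsilon^2|\mathcal K|}{64}.
\]
Since $|\mathcal K|$ is of order $\log(1/\mu)$, the theorem follows.

\section{Proofs of Corollaries \ref{cor:smooth} and \ref{cor:single}}\label{app:cor}
For Corollary \ref{cor:smooth}, apply Jensen's inequality and (\ref{eq:main}). The iterates before time $1/(\mu\eta)$ have finite mean risk by (\ref{eq:stab}), and their total weight tends to zero.

For Corollary \ref{cor:single}, let $n'$ be the power of two in $(n/2,n]$. Convexity gives $\Ex\|w_{n-n'}-\ws\|^2\le D^2+n\mu^2G^2$. Apply Proposition \ref{prop} to the last $n'$ steps, rescaled as in Appendix \ref{app:main} with $E=\mu G^2$. Take $\epsilon_t=0$, $\chi_t=L_t^2$ and $\beta=1+\|y_{n'}\|^2/n'$. Then $\mu G^2\,\Ex\beta\le3\mu G^2+2D^2/(\mu n)$, which gives the claim.

\end{document}
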